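# Inconsistency of Maximum Likelihood in Binomial GLARMA Models and the Range of Validity of the Likelihood Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the global maximum likelihood estimator is inconsistent in binomial GLARMA models with an intercept and with autoregressive and moving average terms at lag one. With identity or Pearson residuals these models interpolate every data set, so the likelihood ratio statistic for serial dependence equals the deviance of the logistic regression. With Pearson residuals the estimator is almost surely inconsistent on all sufficiently large compact parameter sets, whatever the true causal parameter. For a constant mean we then determine how close to one the nuisance parameter $\omega$ may be before the likelihood ratio test fails. With Pearson or score residuals the admissible range of the dependence parameter has exact order $1-\omega$. With identity residuals the statistic passes from a chi-squared limit to growth of order $n$ at $1-\omega=\kappa\log\log n/\log n$, for an explicit $\kappa$. This happens although the filter is invertible at every parameter value searched.

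**Keywords:** Binomial time series; Likelihood ratio test; Inconsistency; Invertibility; Observation driven models.

## 1. Introduction

Observation driven regression models for binomial time series are routinely fitted by maximum likelihood, and serial dependence is often assessed by referring a likelihood ratio to the chi-squared distribution. This paper asks whether the maximiser of the likelihood has the properties that this practice assumes.

Given the past, let $Y_t$ be binomial with $m_t$ trials and success probability $\pi_t=\pi(W_t)$, where $\pi(w)=e^w/(1+e^w)$ and
$$W_t=x_t^{\mathrm T}\beta+Z_t .\tag{1}$$
In a generalized linear autoregressive moving average (GLARMA) model, $Z_t$ is a linear filter of past residuals. Davis, Dunsmuir and Streett (2003, 2005) developed the Poisson version, with asymptotic theory in simple cases, and Dunsmuir and Scott (2015) provide software.

Dunsmuir and He (2016) derive score tests of independence for binomial responses and compare them with likelihood ratio tests. Their Theorem 1 states that under independence the maximum likelihood estimator is consistent and asymptotically normal for each fixed value of the nuisance parameter. The argument they outline controls the likelihood only within $O(n^{-1/2})$ of the true value. Related testing problems are treated by Andrews and Ploberger (1996) for ARMA$(1,1)$ models and by Lin and Lucas (2025) for score driven models.

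Global consistency theorems for observation driven models impose a contraction or invertibility condition over the whole parameter set. See Straumann and Mikosch (2006), Douc, Doukhan and Moulines (2013), Wintenberger (2013), Davis and Liu (2016) and Blasques, Gorgi, Koopman and Wintenberger (2018). The last of these warns that estimation may be compromised otherwise. Sorokin (2011) proves that some volatility filters are not invertible and leaves the behaviour of likelihood estimators open. The closest negative result known to us is that of McGoff and Nobel (2020). They show that least squares can be inconsistent for deterministic dynamical systems of positive entropy when the initial state is fitted.

We prove inconsistency for a correctly specified model in standard use, with known initial values and its exact likelihood. In particular, Theorem 1 of Dunsmuir and He (2016) is false for the global maximiser. We also locate the boundary between this failure and regular behaviour.

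Section 2 describes the models and a time reversal of their state recursion. Section 3 gives the inconsistency theorems. Section 4 determines when the likelihood ratio test is valid, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. GLARMA Models

### 2.1 The likelihood

The GLARMA state is
$$Z_t=\sum_{j\in J_\phi}\phi_j(Z_{t-j}+e_{t-j})+\sum_{j\in J_\theta}\theta_je_{t-j},\qquad Z_t=e_t=0\ \text{ for }t\le0, \tag{2}$$
where $J_\phi$ and $J_\theta$ are finite sets of lags. With $\sigma_t^2(w)=m_t\pi(w)\{1-\pi(w)\}$, the residual is $e_t=e_t(W_t)$, where
$$e_t(w)=\frac{y_t-m_t\pi(w)}{\sigma_t(w)^\gamma}=m_t^{-\gamma/2}\{y_t\,g(-w)-(m_t-y_t)\,g(w)\}.\tag{3}$$
Identity, Pearson and score residuals correspond to $\gamma=0,1,2$, for which $g(w)$ equals $\pi(w)$, $e^{w/2}$ and $1+e^w$. In each case $e_t(w)$ is strictly decreasing.

Write $\delta$ for the full parameter. We call it *causal* if $1-\sum_j\phi_jz^j\ne0$ for $|z|\le1$. Up to a constant, the log-likelihood is
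$$l(\delta)=\sum_{t=1}^n l_t(W_t),\qquad l_t(w)=y_tw-m_t\log(1+e^w).$$
Put $d_t(w)=\sup_v l_t(v)-l_t(w)$. Maximising $l$ is the same as minimising the half deviance $D_n(\delta)=\sum_t d_t(W_t)$.

**Condition 1.** The trials and regressors are non-random, $1\le m_t\le M$, $\sup_t\|x_t\|<\infty$, and the first component of $x_t$ is $1$.

**Condition 2.** Lag one belongs to both $J_\phi$ and $J_\theta$.

Following Dunsmuir and He (2016), put $\omega=\phi_1$ and $\psi=\phi_1+\theta_1$. In the GLARMA$(1,1)$ model, independence is the hypothesis $\psi=0$, under which $\omega$ is not identified. Throughout, $0<\omega<1$ and $\alpha=1-\omega$.

### 2.2 The reversed recursion

Set every parameter to zero except $\omega$, $\psi$ and the intercept, which we again call $\beta$. This gives the submodel
$$W_1=\beta,\qquad W_{t+1}=\alpha\beta+\omega W_t+\psi e_t(W_t).\tag{4}$$
For $\psi=-\varepsilon<0$ the recursion can be written as
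$$\omega W_t-\varepsilon e_t(W_t)=W_{t+1}-\alpha\beta .\tag{5}$$
The left side is an increasing bijection of $\mathbb R$ as a function of $W_t$, so (5) can be solved backwards from any value of $W_{n+1}$. Each backward step pulls $W_t$ towards the value that best fits $y_t$. If the intercept is chosen so that this path arrives at $W_1=\beta$, then the path also solves (4). Its one step predictions then depend on the observations being predicted.

Solving a non-invertible linear filter in terms of future observations is classical (Brockwell and Davis, 1991). A backward step in (5) is an implicit update of the kind studied by Lange, van Os and van Dijk (2025).

The substitution $(y_t,W_t,\beta)\mapsto(m_t-y_t,-W_t,-\beta)$ preserves (4) and changes the sign of $e_t$. We refer to it as *symmetry*.

**Lemma 1.** *Let $\psi=-\varepsilon<0$. There is a unique intercept $\beta^*$ for which (4) gives $W_{n+1}=0$. Suppose that $A>0$ satisfies $\varepsilon e_t(A)\le\alpha A$ and $\varepsilon e_t(-A)\ge-\alpha A$ for all $t\le n$. Then $|\beta^*|\le2A$, and along this path $\bar W_t=\max(W_t,A)+3A$ satisfies*
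$$\omega\bar W_t\le\bar W_{t+1},\qquad -\varepsilon e_t(W_t)\le\bar W_{t+1},\qquad 1\le t\le n .$$

## 3. Inconsistency of the Maximum Likelihood Estimator

### 3.1 Unrestricted maximisation

**Theorem 1.** *Assume Conditions 1 and 2 and let $\gamma\in\{0,1\}$. For every data set and every fixed $\omega\in(0,1)$, the infimum of $D_n$ over $(\beta,\psi)$ in the submodel (4) is zero.*

The unrestricted likelihood ratio statistic for serial dependence therefore equals the residual deviance of the logistic regression. If some $y_t$ equals $0$ or $m_t$, as always happens for binary data, then $D_n>0$ everywhere and no maximiser exists. For independent binary responses with a constant mean the statistic grows linearly in $n$, so the nominal test has asymptotic size one.

### 3.2 Compact parameter sets

The parameters used to prove Theorem 1 are unbounded. For Pearson residuals, however, a bounded set suffices to fit arbitrarily long series almost perfectly. Let $N_n(k)$ count the windows of $k+1$ consecutive times in $\{1,\dots,n\}$ on which either $y_t=0$ throughout or $y_t=m_t$ throughout.

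**Proposition 1.** *Let $\gamma=1$, $m_t\le M$ and $A=2\log(M\varepsilon/\alpha)$. There is $\varepsilon_0(\omega,M)$ such that, for $\varepsilon\ge\varepsilon_0$, all $n,k\ge1$ and all data, the submodel (4) satisfies*
$$\min_{|\beta|\le2A}D_n(\beta,-\varepsilon,\omega)\le M\left\{\frac{16A^2}{\varepsilon^2\omega^{4k}}\,n+4\log(1/\omega)\,N_n(k)\right\}.\tag{6}$$

To deduce inconsistency we need only a weak assumption on the data.

**Condition 3.** There are constants $f>0$ and $r_k\to0$ such that, almost surely,
$$\liminf_n n^{-1}\#\{t\le n:Y_t\in\{0,m_t\}\}\ge f,\qquad \limsup_n n^{-1}N_n(k)\le r_k\quad\text{for all }k.$$

**Proposition 2.** *Under Condition 1, data generated by (1) and (2) with Pearson residuals and any causal parameter $\delta_0$ satisfy Condition 3.*

By the ergodic theorem, Condition 3 also holds for every non-constant stationary ergodic series with $m_t=m$ and $P(Y_t\in\{0,m\})>0$.

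**Theorem 2.** *Assume Conditions 1 to 3 and let $\gamma=1$. Fix $\omega\in(0,1)$ and any compact set $\Theta_0$ of causal parameters. There are a constant $c>0$ and a non-random compact segment $\Theta_1=\{(\beta,-\varepsilon,\omega):|\beta|\le2A\}$ in the submodel (4) such that*
$$\liminf_{n\to\infty}\frac1n\Big\{\max_{\Theta_1}l-\max_{\Theta_0}l\Big\}\ge c\qquad\text{almost surely.}$$
*Hence, almost surely, every maximiser of $l$ over a set containing $\Theta_1$ lies outside $\Theta_0$ for all large $n$.*

Taking $\Theta_0$ to be a neighbourhood of $\delta_0$ proves inconsistency at every causal true parameter, with or without serial dependence, in models of any order satisfying Condition 2. The points of $\Theta_1$ are themselves causal. In the GLARMA$(1,1)$ model the conclusion holds even when $\omega\in(0,1)$ is fixed at its true value.

## 4. Likelihood Ratio Tests for Serial Dependence

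We now ask how far the search must be restricted for the usual test to be valid.

**Condition 4.** The $Y_t$ are independent binomial variables with $m$ trials and success probability $\pi_0=\pi(\beta_0)$. The fitted model is (4) with $(\beta,\psi)\in B\times[-K,K]$, where $K>0$ and $B$ is a compact interval with $\beta_0$ in its interior.

Let $(\hat\beta(\omega),\hat\psi(\omega))$ be any maximiser over this set. Let $\hat\beta_0$ be the maximiser over $B$ when $\psi=0$, and put $\hat\sigma=\sigma_t(\hat\beta_0)$. The likelihood ratio statistic and the score statistic of Dunsmuir and He (2016) are
$$Q^{LR}(\omega)=2\{l(\hat\beta(\omega),\hat\psi(\omega),\omega)-l(\hat\beta_0,0,\omega)\},$$
$$Q^{ST}(\omega)=\frac{1-\omega^2}{n\hat\sigma^{4-2\gamma}}\Big[\sum_{t=1}^n\{Y_t-m\pi(\hat\beta_0)\}\sum_{j=1}^{t-1}\omega^{j-1}e_{t-j}(\hat\beta_0)\Big]^2 .$$
For a sequence $\omega_n\in(0,1)$, regular behaviour means that $Q^{LR}(\omega_n)\to\chi_1^2$ in distribution and
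$$\sup_{0<\omega\le\omega_n}\Big\{|\hat\beta(\omega)-\beta_0|+|\hat\psi(\omega)|+|Q^{LR}(\omega)-Q^{ST}(\omega)|\Big\}\overset p\to0 .\tag{7}$$
In that case the supremum likelihood ratio and supremum score statistics also differ by $o_p(1)$.

### 4.1 Pearson and score residuals

**Theorem 3.** *Assume Condition 4, let $\gamma\in\{1,2\}$ and fix $\omega\in(0,1)$.*

*(a) There is $c_0=c_0(m,B)>0$ such that, if $K\le c_0(1-\omega)$, then (7) holds with $\omega_n=\omega$ and $Q^{LR}(\omega)\to\chi^2_1$ in distribution.*

*(b) For every $\eta>0$ there is $C_\eta$, depending only on $\eta,m,\beta_0$ and $B$, such that, if $C_\eta(1-\omega)\le\min(K,1)$, then*
$$\liminf_n P\big\{Q^{LR}(\omega)\ge(1-\omega)n,\ \ |\hat\psi(\omega)|\ge c_0(1-\omega)\big\}\ge1-\eta .$$

The admissible range of $\psi$ thus has exact order $1-\omega$. No fixed neighbourhood of $(\beta_0,0)$ is small enough for all $\omega$.

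### 4.2 Identity residuals

Identity residuals are bounded. The failure is then delayed until $\omega$ approaches one with the sample size, and its onset can be found exactly. Define
$$\kappa=-m\log\max(\pi_0,1-\pi_0),\qquad \kappa_n=(1-\omega_n)\frac{\log n}{\log\log n}.$$

**Theorem 4.** *Assume Condition 4 with $\gamma=0$ and $K<4/m$.*

*(a) The filter is invertible at every $\beta\in\mathbb R$, $\psi<4/m$ and $\omega\in(0,1)$. That is, two solutions of the recursion in (4) with different starting values approach each other exponentially fast, almost surely.*

*(b) If $\liminf\kappa_n>\kappa$, then (7) holds and $Q^{LR}(\omega_n)\to\chi_1^2$ in distribution.*

*(c) If $\limsup\kappa_n<\kappa$, then for every $\eta>0$ there is $a>0$ such that*
$$\liminf_nP\big\{Q^{LR}(\omega_n)\ge an,\ \ |\hat\psi(\omega_n)|\ge a\big\}\ge1-\eta .$$

Part (b) allows parameters at which the recursion is not a contraction. Parts (a) and (c) show that invertibility at each point of a bounded parameter set does not protect the estimator.

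The threshold comes from runs in the data. A run of about $\alpha^{-1}\log(1/\alpha)$ zeros, or of as many full counts, forces every path of (4) to one side and destroys the path that anticipates the data. The longest such run in the sample has length about $\kappa^{-1}\log n$. The two lengths agree when $\kappa_n$ is close to $\kappa$.

## 5. Discussions and Conclusions

Dunsmuir and He (2016) favour score tests because they are simple and perform well in simulations. Our results give a further reason. In the regular cases of Section 4 the likelihood ratio statistic agrees with the score statistic under the null hypothesis, and in the irregular cases it is of order $n$. Their discussion of the score test asks only that $1-\omega$ be large compared with $n^{-1/2}$, which is far weaker than the requirements found here.

The failure is hard to see numerically. Under a correct model $E\exp\{l(\delta)-l(\delta_0)\}=1$. The part of a bounded parameter set on which $l(\delta)-l(\delta_0)\ge cn$ therefore has expected volume $O(e^{-cn})$, and a local optimiser started from the logistic regression fit need not find it. Our theorems do not contradict simulations based on such an optimiser. They show that its output must be justified as a local or constrained maximiser.

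Several questions remain open. The thresholds in Section 4 are proved for a constant mean, and Theorem 3 gives the order of the threshold but not its constant. The constructions use $\omega>0$ and $\psi<0$. They do not settle consistency under the constraint $\psi\ge0$, for pure moving average models, or for BARMA models.

## Supplementary Materials

The letters $c$ and $C$ denote positive constants that may change from line to line, and $x^+=\max(x,0)$.

### S1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We have $\partial W_1/\partial\beta=1$ and
$$\partial W_{t+1}/\partial\beta=\alpha+\{\omega-\varepsilon e_t'(W_t)\}\,\partial W_t/\partial\beta .$$
By induction $\partial W_t/\partial\beta\ge1$, so $\beta^*$ exists and is unique.

Suppose that $\beta>2A$. If $W_t\ge\beta-A$, then $W_t>A$ and
$$W_{t+1}\ge\alpha\beta+\omega(\beta-A)-\alpha A=\beta-A.$$
Hence $W_{n+1}>0$. This and symmetry give $|\beta^*|\le2A$.

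If $W_t\le A$, then $\bar W_t=4A\le\bar W_{t+1}$. If $W_t>A$, then (5) gives $\omega W_t\le W_{t+1}+3\alpha A$, so $\omega\bar W_t\le W_{t+1}+3A\le\bar W_{t+1}$. This proves the first inequality.

If $W_t\le-A$, then $-\varepsilon e_t(W_t)\le\alpha A\le\bar W_{t+1}$. Otherwise $-\varepsilon e_t(W_t)=W_{t+1}-\alpha\beta^*-\omega W_t\le W_{t+1}+3A$. This proves the second. ∎

**Proof of Theorem 1.** For $\gamma\in\{0,1\}$ and $A>0$, (3) gives $e_t(A)\le Me^{-A/2}$ and $e_t(-A)\ge-Me^{-A/2}$. Thus Lemma 1 applies with $A=2\log(M\varepsilon/\alpha)$ once $A\ge1$. Since $\bar W_{n+1}=4A$, the lemma and symmetry give
$$|e_t(W_t)|\le4A\omega^{-n}/\varepsilon,\qquad t\le n.$$
Let $\varepsilon\to\infty$. Then $\pi(W_t)\to y_t/m_t$ for each $t$, and hence $D_n\to0$. ∎

### S2. Proofs of Propositions 1 and 2 and Theorem 2

**Proof of Proposition 1.** Take $\varepsilon\ge2\sqrt M$ so large that $A\ge1$, $e^A\ge2M$ and $2\log(4A)\le A$. Use the path of Lemma 1, and put $\lambda=\log(1/\omega)$ and $u_t=\log\{\bar W_t/(4A)\}\ge0$. Then $u_{n+1}=0$ and $u_t\le u_{t+1}+\lambda$.

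We claim that $u_t\le u_{t+1}/2$ whenever $y_t<m_t$. This is clear if $W_t\le A$. If $W_t>A$, then (3) gives $-e_t(W_t)\ge e^{W_t/2}/(2\sqrt M)$, so Lemma 1 yields $e^{W_t/2}\le4Ae^{u_{t+1}}$. Hence $W_t\le A+2u_{t+1}$ and
$$u_t\le\log\{1+u_{t+1}/(2A)\}\le u_{t+1}/2 .$$

Let $t_1<\dots<t_I$ be the times at which $y_t<m_t$, and put $t_{I+1}=n+1$. Write $s_i=t_{i+1}-t_i-1$ and $v_i=u_{t_i+1}$ for $i\le I$, and $v_{I+1}=0$. Then $v_i\le\lambda s_i+v_{i+1}/2$, so
$$(v_i-2\lambda k)^+\le\lambda(s_i-k)^++\tfrac12(v_{i+1}-2\lambda k)^+ .$$
Summing gives $\sum_i(v_i-2\lambda k)^+\le2\lambda\sum_i(s_i-k)^+$. The last sum is at most the number of windows of $k+1$ full counts.

Negative residuals occur only at the times $t_i$. By Lemma 1 such a residual satisfies $|e_{t_i}|\le4Ae^{v_i}/\varepsilon$, and so
$$\log(1+e_{t_i}^2)\le16A^2\varepsilon^{-2}\omega^{-4k}+2(v_i-2\lambda k)^+ .$$
Positive residuals are bounded in the same way by symmetry, using windows of zeros.

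Finally, $d_t/m_t$ is the Kullback–Leibler divergence of the Bernoulli law with mean $y_t/m_t$ from that with mean $\pi_t$. Jensen's inequality gives $d_t\le m_t\log(1+e_t^2/m_t)\le M\log(1+e_t^2)$. Summing over $t$ proves (6). ∎

For causal parameters, (2) can be written as $Z_t=\sum_{j\ge1}\tau_je_{t-j}$. By Cauchy's estimate, on any compact set of causal parameters there are $C$ and $\rho\in(0,1)$ with
$$|\tau_j|\le C\rho^{2j}.\tag{8}$$

**Proof of Proposition 2.** At $\delta_0$ the residuals have conditional second moment one. The martingale strong law gives $\limsup n^{-1}\sum_t|e_t|\le1$ almost surely. By (8), $\limsup n^{-1}\sum_t|W_t|\le C_0$ for a constant $C_0$.

Call $t$ *good* if $|W_t|\le R$, an event determined by the past. The other times have upper density at most $C_0/R$. At a good time, each of the outcomes $0$ and $m_t$ has conditional probability at least $c_R=\pi(-R)^M$. Taking $R=2C_0$, the martingale strong law gives the first part of Condition 3.

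The number of windows of length $k+1$ in which more than half the times are not good is at most twice the number of such times. Next, the running product of $1\{Y_t=0\}/(1-c_R)$ over good times is a supermartingale. So, given the past at the start of a window, the probability that at least half its times are good and all its responses are zero is at most $(1-c_R)^{(k+1)/2}$. The same holds for full counts. The martingale strong law, applied to each residue class of starting times modulo $k+1$, gives
$$\limsup_n N_n(k)/n\le2C_0/R+2(1-c_R)^{(k+1)/2}.$$
The infimum of the right side over integers $R\ge1$ tends to zero as $k\to\infty$. ∎

**Proof of Theorem 2.** We first note that $\log^+|e_t(w)|\le Cd_t(w)$ for all $w$ and $t$. There are finitely many pairs $(y_t,m_t)$, and $d_t$ is continuous and positive where $|e_t|\ge1$. As $w\to\pm\infty$, either $e_t(w)\to0$, or $\log|e_t(w)|$ and $d_t(w)$ both grow linearly.

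Fix $\delta\in\Theta_0$, and call $t$ *exceptional* if $|e_{t-j}|>\rho^{-j}$ for some $j\ge1$. The number of exceptional $t\le n$ is at most
$$\sum_{s\le n}\log^+|e_s|/\log(1/\rho)\le CD_n(\delta).$$
At every other time (8) gives $|W_t|\le C$, so $d_t(W_t)\ge c$ if $y_t\in\{0,m_t\}$. If $n_0$ is the number of such extreme responses, then $D_n(\delta)\ge c\{n_0-CD_n(\delta)\}$. Hence $\min_{\Theta_0}D_n\ge c_1n_0$, where $c_1>0$ does not depend on $n$ or the data.

Choose $k$ with $4M\log(1/\omega)r_k\le c_1f/4$. Then choose $\varepsilon\ge\varepsilon_0$ with $16MA^2\varepsilon^{-2}\omega^{-4k}\le c_1f/4$. By (6) and Condition 3 the theorem holds with $c=c_1f/2$. ∎

### S3. Proofs of Theorems 3(b) and 4(c)

Condition 4 is assumed from now on. Write
$$X_t=W_t-\beta_0,\quad b=\beta-\beta_0,\quad p_y=P(Y_t=y),\quad l_0=\sum_tl_t(\beta_0).$$
Let $e(y,x)$ be the residual for response $y$ and state $\beta_0+x$. Note that $e^{-\kappa}=\max(p_0,p_m)$.

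Let $T$ be a large constant, and suppose that
$$\varepsilon\le T^{-3},\qquad\alpha\le\varepsilon T^{-3},\qquad r=T\sqrt\varepsilon.\tag{9}$$
The constants $c$ and $C$ in this section do not depend on $T,\varepsilon,\alpha$ or $n$.

For $|b|\le r$ let $X^b_t$ be the solution of (5) computed backwards from $X_{n+1}=0$. For $u\ge0$ let $x=x(y,u)$ solve
$$\omega x-\varepsilon e(y,x)=u+\alpha r .\tag{10}$$
Put $U_{n+1}=0$ and $U_t=x(Y_t,U_{t+1})^+$. This is a Markov chain in reversed time. By monotonicity, $X_t^b\le U_t$ for all $|b|\le r$.

**Lemma 2.** *Let $T$ be large and $\varepsilon$ fixed, and assume (9). Suppose that $\gamma\in\{1,2\}$, or that $\gamma=0$, $\omega=\omega_n$ and $\limsup\kappa_n<\kappa$. There are events $E_n$ with $P(E_n)\to1$ such that, for large $n$, $E(U_t^6;E_n)\le C\varepsilon^3$ for all $t\le n$.*

**Proof.** *Pearson and score residuals.* Here $g$ is convex, so (3) gives $e(y,x)\le e(y,0)-cx1\{y<m\}$ for $x\ge0$. By (10), $x^+\le\zeta|u+w|$, where
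$$\zeta=(\omega+c\varepsilon1\{Y<m\})^{-1},\qquad w=\varepsilon e(Y,0)+\alpha r .$$
By (9) we have $\zeta=1+O(\varepsilon)$, $E\zeta^6\le1-c\varepsilon$ and $|w|\le C\varepsilon$. Since $Ee(Y,0)=0$, also $|E(\zeta^6w)|\le\alpha r+C\varepsilon^2\le C\varepsilon^{3/2}$. Expanding and using Young's inequality,
$$E(x^+)^6\le(1-c\varepsilon)u^6+C(\varepsilon^{3/2}u^5+\varepsilon^2u^4+\varepsilon^6)\le(1-c\varepsilon/2)u^6+C\varepsilon^4 .$$
Iteration gives the bound, with $E_n$ the whole sample space.

*Identity residuals.* Choose $\kappa'$, $s<\kappa$ and $\vartheta\in(0,1/2)$ with $\limsup\kappa_n<\kappa'<s(1-2\vartheta)$. Put $\Lambda=\alpha^{\vartheta-1}$ and $E_n=\{\max_tU_t\le\Lambda\}$.

Since $\alpha(1+\Lambda)\to0$, (10) gives $x=u+\varepsilon e(Y,u)+O(\varepsilon^2)$ for $u\le\Lambda$ and large $n$. Also $Ee(Y,u)\le-c\min(u,1)$. For $G(u)=\cosh(u/\sqrt\varepsilon)$, Taylor's formula gives
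$$EG(x^+)\le EG(x)\le(1+C\varepsilon)G(u)-c\sqrt\varepsilon\min(u,1)\sinh(u/\sqrt\varepsilon)\le(1-\varepsilon)G(u)+C\varepsilon .$$
For the last step, treat $u\le C_1\sqrt\varepsilon$ and $u>C_1\sqrt\varepsilon$ separately, with $C_1$ large. Iterating for the chain killed when it exceeds $\Lambda$ gives $E\{G(U_t);E_n\}\le C$, which implies the moment bound.

It remains to show that $P(E_n)\to1$. Let $\alpha^{-\vartheta}\le u\le\Lambda$. Since $x=u+O(\varepsilon)$ and $e(Y,x)\le-1\{Y<m\}+Ce^{-x}$, (10) gives $\omega x\le u+2\alpha-\varepsilon1\{Y<m\}$ for large $n$. Therefore
$$E(x/u)^{s/\alpha}\le\omega^{-s/\alpha}e^{2s\alpha^\vartheta}\{p_m+\exp(-s\varepsilon\alpha^{-\vartheta})\}\to e^sp_m<1 .$$
If $u<\alpha^{-\vartheta}$, then $x^+\le2\alpha^{-\vartheta}$. So, until the chain exceeds $\Lambda$, the expectation of $U^{s/\alpha}$ increases by at most $(2\alpha^{-\vartheta})^{s/\alpha}$ per step. Stopping at the first exceedance gives
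$$P(E_n^c)\le n(2\alpha^{1-2\vartheta})^{s/\alpha}.$$
This tends to zero because $\alpha^{-1}\log(1/\alpha)\ge\{1-o(1)\}(\log n)/\kappa'$. ∎

**The gain in likelihood.** Symmetry provides a second chain that bounds $-X_t^b$. Let $\bar U_t$ be the larger of the two, so that $|X^b_t|\le\bar U_t$. By Lemma 2, Markov's inequality and the law of large numbers, with probability at least $1-C/T-o(1)$,
$$\bar U_1\le r,\qquad\sum_t\bar U_t^2\le T\varepsilon n,\qquad\sum_t\bar U_t^6\le T\varepsilon^3n,\qquad\#\{t\le n:Y_t=0\}\ge p_0n/2 .$$
On this event the continuous map $b\mapsto X_1^b$ sends $[-r,r]$ into itself, and so has a fixed point $b$. The path $X_t=X_t^b$ then solves (4) with $\beta=\beta_0+b$. This intercept lies in $B$ for large $T$, since $r\le T^{-1/2}$.

The next step adapts the telescoping "be the leader" argument of online learning (Kalai and Vempala, 2005). Put $h(x)=x\,\sigma_t(\beta_0+x)^\gamma$ and $H(x)=\int_0^xh\ge0$. The derivative $h'$ is bounded on $\mathbb R$, and $h'\ge c$ on a fixed interval $[-r_0,r_0]$.

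Concavity of $l_t$ gives $l_t(\beta_0+X_t)-l_t(\beta_0)\ge h(X_t)e(Y_t,X_t)$. By (5), $\varepsilon e(Y_t,X_t)=X_t-X_{t+1}+\alpha(b-X_t)$. Taylor's formula for $H$ now gives
$$\varepsilon\{l(\beta,-\varepsilon,\omega)-l_0\}\ge H(X_1)+\frac12\sum_th'(\tilde X_t)(X_{t+1}-X_t)^2+\alpha\sum_th(X_t)(b-X_t),$$
with $\tilde X_t$ between $X_t$ and $X_{t+1}$. We bound the terms as follows.

- The last term is at least $-C\alpha(nr^2+\sum_tX_t^2)\ge-C\varepsilon^2n/T$.
- Consider the times with $\max(|X_t|,|X_{t+1}|)>r_0$. Their number, and their total of $(X_{t+1}-X_t)^2$, are each at most $C\sum_t\bar U_t^6\le C\varepsilon^2n/T^2$.
- At all other times $h'(\tilde X_t)\ge c$. If also $Y_t=0$, then $X_{t+1}-X_t=-\varepsilon e(0,X_t)+\alpha(b-X_t)\ge c\varepsilon$.

So for large $T$, with probability at least $1-C/T-o(1)$,
$$\max_{\beta\in B}l(\beta,-\varepsilon,\omega)-l_0\ge c_2\varepsilon n ,\tag{11}$$
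where $c_2>0$ does not depend on $T$ or $\varepsilon$. Under the null model, $l(\hat\beta_0,0,\omega)-l_0=O_p(1)$.

**Proof of Theorem 3(b).** Choose $T$ large enough that $C/T\le\eta$ and $c_2T^3\ge1$. Put $C_\eta=T^6$ and $\varepsilon=T^3\alpha$. Then (9) holds and $\varepsilon\le K$, so (11) gives the bound on $Q^{LR}$. By part (a), proved independently in S5, the likelihood ratio over $|\psi|\le c_0\alpha$ is $O_p(1)$. This gives the bound on $\hat\psi$. ∎

**Proof of Theorem 4(c).** Choose $T$ large enough that $C/T\le\eta$, and put $\varepsilon=\min(K,T^{-3})$. Then (9) holds for large $n$, and (11) gives the bound on $Q^{LR}$.

On $B\times[-a,a]$, differentiating (4) bounds the gradient of $l$ by $Cn^2e^{amn/4}$. So the maximum of $l$ there is within one of its maximum over a non-random net of at most $Cn^4e^{amn/2}$ points. Since $Ee^{l-l_0}=1$ at each point, this maximum is at most $l_0+amn$ with probability tending to one. Taking $a<c_2\varepsilon/m$ completes the proof. ∎

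### S4. Forgetting with identity residuals and proof of Theorem 4(a)

For $\gamma=0$ we have $Z_{t+1}=F_{Y_t}(Z_t)$, where
$$F_y(z)=\omega z+\psi\{y-m\pi(\beta+z)\}.$$
Each $F_y$ maps $S=[-R,R]$ into itself, where $R=m|\psi|/\alpha$. Write $F_{s,t}=F_{Y_t}\circ\dots\circ F_{Y_s}$ and $\Phi_t=F_{1,t}$. The length of an interval $I$ is denoted by $|I|$.

If $-2\alpha/m\le\psi<4/m$, then $-m\psi^+/4\le F_y'\le1-\alpha/2$. We call such parameters *contracting*.

In the rest of this section $\psi<-2\alpha/m$. Then $R>2$, each $F_y$ is an increasing bijection of $\mathbb R$, and
$$F_0(z)=\omega z+\alpha R\pi(\beta+z),\qquad F_m(z)=\omega z-\alpha R\{1-\pi(\beta+z)\}.$$
Constants are uniform over $\beta$ in any given compact interval.

**Lemma 3.** *There are constants $R_0$ and $C$ such that, with $k_0=\lceil C/\alpha\rceil$ and $k_1=\lceil\alpha^{-1}\log R\rceil$, the following statements and their images under symmetry hold.*

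1. *$F_0^{k}(S)\subset(0,R]$ for $k\ge k_1+k_0$.*
2. *If $R\ge R_0$, then $F_0^{k_0}([0,R])\subset[R/2,R]$.*
3. *$F_m^{k_0}(S)\subset[-R,R/4)$.*

**Proof.** Since $F_0(z)>\omega z$, we have $F_0^{k_1}(-R)>-1$, and $F_0$ preserves positivity. On $[-1,0]$ we have $F_0(z)-z=\alpha\{R\pi(\beta+z)-z\}\ge c\alpha$. This proves statement 1.

Choose $z_1>0$ and $R_0$ so that $\pi(\beta+z_1)\ge3/4$ and $R_0\pi(\beta)\ge2z_1$ for all $\beta$ considered. Let $R\ge R_0$. Treating $z\le z_1$ and $z>z_1$ separately gives $F_0(z)-z\ge c\alpha R$ on $[0,R/2]$. With monotonicity this proves statement 2.

Statement 3 follows from $F_m(z)<\omega z$ and monotonicity. ∎

Enlarge $C$ so that $k_1\le k_0$ when $R<R_0$. Put
$$q=\min(p_0,p_m)^{k_0},\qquad k=k_1+2k_0,\qquad p=q^3e^{-\kappa k_1}.$$
The next lemma uses the splitting argument of Dubins and Freedman (1966).

**Lemma 4.** *For all $x$ and $t$, $P\{x\in\Phi_t(S)\}\le(1-p)^{\lfloor t/k\rfloor}$. Hence $E|\Phi_t(S)|\le2R(1-p)^{\lfloor t/k\rfloor}$.*

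**Proof.** By Lemma 3 there are two events, each of probability at least $p$, that confine $\Phi_k(S)$ to two fixed disjoint sets.

- If $R<R_0$, take $k$ zeros and $k$ full counts.
- If $R\ge R_0$, assume by symmetry that $p_0\ge p_m$. Take $k$ zeros, which gives an image in $[R/2,R]$. For the second event let the last $k_0$ responses be full counts, which gives an image below $R/4$.

Thus $P\{x\in\Phi_k(S)\}\le1-p$ for every $x$.

For $t\ge k$, the event $x\in\Phi_t(S)$ says that $F_{t-k+1,t}^{-1}(x)\in\Phi_{t-k}(S)\subset S$. This point and this interval are independent, so the first bound follows by induction. Integrating over $x\in S$ gives the second. ∎

**Proof of Theorem 4(a).** The contracting case is immediate. Otherwise Lemma 4, Markov's inequality and the Borel–Cantelli lemma show that $|\Phi_t(S)|\to0$ exponentially fast, almost surely. Every path satisfies $\limsup|Z_t|\le R$. Each $F_y$ maps $S$ into its interior, and hence maps a neighbourhood of $S$ into $S$. So every path eventually enters $S$ and stays there. Applying the bound on $|F_{s,t}(S)|$ for each starting time $s$ completes the proof. ∎

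Now assume that $\liminf\kappa_n>\kappa$, $\omega\le\omega_n$ and $|\psi|\le K$. Let $L_n$ denote a non-random quantity bounded by a fixed power of $\log n$, which may change from line to line. Uniformly in the parameters,
$$F_y'\le2,\qquad R\le4/\alpha\le L_n,\qquad k\le L_n,\qquad q\ge e^{-C/\alpha}=n^{-o(1)}.$$
Also $\kappa k_1\le\kappa\{1+\alpha^{-1}\log(4/\alpha)\}\le(1-c)\log n$ for large $n$. So there is $\nu\in(0,1/16)$ with $p/k\ge n^{-1+12\nu}$ for large $n$, and Lemma 4 gives
$$E|\Phi_t(S)|\le L_n\exp(-n^{4\nu})\qquad\text{for }t\ge n^{1-8\nu}.\tag{12}$$
We also need short intervals to remain short on average before this time. Put $j=\lceil n^\nu\rceil$ and $\rho_n=4^{-j}$.

**Lemma 5.** *For large $n$, every interval $I\subset S$ with $|I|\le\rho_n$ satisfies $E|\Phi_t(I)|\le L_nn^{-3}$ for all $t\ge0$.*

**Proof.** For $t\le j$ we have $|\Phi_t(I)|\le2^{-j}$. For $t>j$ it is enough to prove
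$$\sup_xP\{x\in\Phi_j(I)\}\le n^{-3},\tag{13}$$
since we may then condition on $Y_{j+1},\dots,Y_t$ and integrate over $S$. If $R<R_0$, then $p\ge q^4=n^{-o(1)}$, and (13) follows from Lemma 4.

Let $R\ge R_0$ and fix $z\in I$. With $J=\lfloor j/k_0\rfloor$, define a forward and a backward sequence by
$$z_i=\Phi_{ik_0}(z),\qquad v_i=F_{ik_0+1,j}^{-1}(x),\qquad0\le i\le J .$$
If $x\in\Phi_j(I)$, then $v_i\in S$ and $|v_i-z_i|\le2^{-j}\le R/4$ for all $i$.

By statement 2 of Lemma 3, the event $|z_i|\ge R/2$ has conditional probability at least $q$ given the first $(i-1)k_0$ responses. By Chernoff's bound it occurs for at least $qJ/2$ indices $i\ge1$, except with probability $e^{-qJ/8}$. If $x\in\Phi_j(I)$, then $|v_i|\ge R/4$ at these indices.

Now reveal the responses in reversed time. Whenever $|v_i|\ge R/4$, statement 3 of Lemma 3 shows that $v_{i-1}\notin S$ with conditional probability at least $q$. The probability that this opportunity arises at least $qJ/2$ times while all the $v_i$ stay in $S$ is at most $(1-q)^{qJ/2}$.

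The probability in (13) is therefore at most $2\exp(-q^2J/8)$. Since $q^2J=n^{\nu-o(1)}$, this proves (13). ∎

### S5. Proofs of Theorems 3(a) and 4(b)

For Theorem 3(a), let $1/(2c_0)$ bound $|e_t(w)|$ and $|e_t'(w)|$ for all responses and all $w$ within distance one of $B$. Then $K\le c_0\alpha$ implies $|Z_t|\le1$, and the recursion for $Z_t$ has Lipschitz constant at most $1-\alpha/2$ on $[-1,1]$. In this case we call every parameter contracting and take $\nu=1/20$.

The two theorems can now be proved together. In both, $|W_t|\le L_n$ and $1/\alpha\le L_n$. Write $\xi_t=Y_t-m\pi_0$, $\sigma^2=m\pi_0(1-\pi_0)$ and $e_t^0=\sigma^{-\gamma}\xi_t$.

**Step 1: approximation by a finite net.** Split $B\times[-K,K]\times(0,\omega_n]$ into its contracting part and the remainder, and choose a $\rho_n^2$-net in each. The nets have at most $\exp(Cn^\nu)$ points in total. We claim that, with probability tending to one, every parameter $\delta'$ and its net point $\delta$ satisfy
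$$\sum_{t\le n}|W_t(\delta')-W_t(\delta)|\le2n^{1-\nu}.\tag{14}$$
In the contracting part each term is at most $L_n\rho_n^2$, so only the remainder needs attention.

Let $\delta=(\beta,\psi,\omega)$ be a net point of the remainder. Use superscripts $\pm$ for the parameters $(\beta\pm\rho_n/2,\psi,\omega)$. For states bounded by $L_n$, replacing $\delta$ by $\delta'$ changes the right side of the recursion (4) by at most $L_n\rho_n^2$. Replacing $\beta$ by $\beta\pm\rho_n/2$ shifts it by $\pm\alpha\rho_n/2$, which is larger in size. By monotonicity and induction, both $W_t(\delta')$ and $W_t(\delta)$ lie in $[W_t^-,W_t^+]$. This interval has length $\rho_n+Z_t^+-Z_t^-$.

The maps $F_y^\pm$ preserve the same interval $S$, and $0\le F_y^+-F_y^-\le\rho_n$. Replace $F^-$ by $F^+$ one time point at a time. This gives
$$\Phi_t^+(0)-\Phi_t^-(0)=\sum_{s=1}^t|F^+_{s+1,t}(I_s)|,$$
where $I_s\subset S$ is the interval with endpoints $F^\pm_{Y_s}(\Phi^-_{s-1}(0))$. It has length at most $\rho_n$ and is independent of later responses. By Lemma 5 the expectation of the sum is at most $L_nn^{-2}$ for $t\le n$.

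Put $\Gamma_t=\Phi_t^+(R)-\Phi_t^-(-R)\in[0,2R]$ and $N=\lceil n^{1-4\nu}\rceil$. We have
$$\Gamma_t\le|\Phi_t^+(S)|+|\Phi_t^-(S)|+\Phi_t^+(0)-\Phi_t^-(0),$$
so (12) gives $E\sum_{t=0}^{N-1}\Gamma_t\le L_nn^{1-8\nu}$.

Cover the sample by at most $2n^{4\nu}$ consecutive blocks of length $N$. By monotonicity, the block sums of $Z_t^+-Z_t^-$ are bounded by independent copies of $\sum_{t=0}^{N-1}\Gamma_t$, each at most $L_nN$. Hoeffding's inequality gives
$$P\Big\{\sum_{t\le n}(Z_t^+-Z_t^-)>L_nn^{1-4\nu}+n^{1-\nu}\Big\}\le\exp(-n^{2\nu}/L_n).$$
A union bound over the net proves (14).

**Step 2: localisation.** We use the standard Hellinger bound for likelihood ratios, as in Wong and Shen (1995). The Hellinger affinity of the binomial laws with probabilities $\pi_t$ and $\pi_0$ is at most $\exp\{-(\pi_t-\pi_0)^2/2\}$. Successive conditioning gives, for each fixed $\delta$,
$$E\exp\Big[\tfrac12\Big\{l(\delta)-l_0+\sum_t(\pi_t(\delta)-\pi_0)^2\Big\}\Big]\le1 .$$
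With probability tending to one, the expression in braces is therefore at most $\sqrt n$ at all net points. Its summands are Lipschitz in $W_t$, so by (14) it is at most $Cn^{1-\nu}$ at all parameters.

Suppose that $l(\delta)\ge l_0$. Since $|W_t|\le L_n$, we have $|X_t|\le L_n|\pi_t-\pi_0|$, and hence $\sum_tX_t^2\le L_nn^{1-\nu}$. By (4),
$$\alpha b+\psi e_t^0=X_{t+1}-\omega X_t-\psi\{e(Y_t,X_t)-e(Y_t,0)\}.$$
Thus $\sum_{t<n}(\alpha b+\psi e_t^0)^2\le L_nn^{1-\nu}$. By the law of large numbers for $e_t^0$ and $(e_t^0)^2$, with probability tending to one the left side is at least $cn(\alpha^2b^2+\psi^2)$ for all parameters.

Put $u=(b,\psi)^{\mathrm T}$. With probability tending to one, all maximisers under the null and the alternative therefore satisfy $\|u\|\le n^{-\nu/3}$, for all $\omega\le\omega_n$ simultaneously.

**Step 3: quadratic expansion.** On $\|u\|\le n^{-\nu/3}$ the recursion has Lipschitz constant at most $1-\alpha/2$. Differentiating it shows that all partial derivatives of $W_t$ in $(\beta,\psi,\omega)$ of order at most three are bounded by $L_n$.

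At $u=0$ we have $W_t=\beta_0$ and $\nabla_uW_t=(1,V_t)^{\mathrm T}$, where $V_1=0$ and $V_{t+1}=\omega V_t+e_t^0$. Both $V_t$ and $\nabla_u^2W_t|_{u=0}$ are predictable, bounded by $L_n$, and $L_n$-Lipschitz in $\omega$. Apply Azuma's inequality on a grid of mesh $1/n$ in $\omega$. With probability tending to one, the sums
$$\sum_t\xi_t,\qquad\sum_t(\xi_t^2-\sigma^2),\qquad\sum_t\xi_tV_t,\qquad\sum_t\xi_t\nabla_u^2W_t|_{u=0}$$
are all $O(L_n\sqrt n)$, uniformly in $\omega$. Summing the recursion for $V_t$ and its square then gives
$$\sum_tV_t=O(L_n\sqrt n),\qquad\sum_tV_t^2=\frac{n\sigma^{2-2\gamma}}{1-\omega^2}+O(L_n\sqrt n).\tag{15}$$

Put
$$s_n=\sum_t\xi_t(1,V_t)^{\mathrm T},\qquad\mathcal I=\operatorname{diag}\{\sigma^2,\ \sigma^{4-2\gamma}/(1-\omega^2)\}.$$
The Hessian of $l$ at $u=0$ is $-n\mathcal I+O(L_n\sqrt n)$, and the third derivatives are $O(L_nn)$. Hence, on $\|u\|\le n^{-\nu/3}$,
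$$l(\delta)-l_0=u^{\mathrm T}s_n-\tfrac n2\{1+O(L_nn^{-\nu/3})\}\,u^{\mathrm T}\mathcal Iu .$$
Here $s_n^{\mathrm T}\mathcal I^{-1}s_n/n\le L_n$ and $\|\mathcal I^{-1}s_n/n\|\le L_nn^{-1/2}$. Maximising with and without the constraint $\psi=0$ gives, uniformly in $\omega$,
$$Q^{LR}(\omega)=\frac{1-\omega^2}{n\sigma^{4-2\gamma}}\Big(\sum_t\xi_tV_t\Big)^2+o_p(1).\tag{16}$$

Now regard $\sum_t\xi_tV_t$ as a function of the intercept at which the residuals are computed. Its derivative at $\beta_0$ is the off-diagonal entry of the Hessian, which is $O(L_n\sqrt n)$. Its second derivative is $O(L_nn)$. Since $\hat\beta_0-\beta_0=O_p(n^{-1/2})$, replacing $\beta_0$ by $\hat\beta_0$ changes the sum by $O_p(L_n)$ and changes $\sigma$ by $O_p(n^{-1/2})$. So $Q^{ST}(\omega)$ also has the expansion (16), uniformly in $\omega$. With Step 2 this proves (7).

Finally, the martingale differences $\xi_tV_t$ are bounded by $L_n$, and (15) gives the sum of their conditional variances. The martingale central limit theorem and (16) show that $Q^{LR}(\omega_n)\to\chi_1^2$ in distribution. ∎

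## References

Andrews, D. W. K. and Ploberger, W. (1996). Testing for serial correlation against an ARMA(1,1) process. *J. Amer. Statist. Assoc.* **91**, 1331–1342.

Blasques, F., Gorgi, P., Koopman, S. J. and Wintenberger, O. (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. *Electron. J. Statist.* **12**, 1019–1052.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

Davis, R. A., Dunsmuir, W. T. M. and Streett, S. B. (2003). Observation-driven models for Poisson counts. *Biometrika* **90**, 777–790.

Davis, R. A., Dunsmuir, W. T. M. and Streett, S. B. (2005). Maximum likelihood estimation for an observation driven model for Poisson counts. *Methodol. Comput. Appl. Probab.* **7**, 149–159.

Davis, R. A. and Liu, H. (2016). Theory and inference for a class of nonlinear models with application to time series of counts. *Statist. Sinica* **26**, 1673–1707.

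Douc, R., Doukhan, P. and Moulines, E. (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. *Stochastic Process. Appl.* **123**, 2620–2647.

Dubins, L. E. and Freedman, D. A. (1966). Invariant probabilities for certain Markov processes. *Ann. Math. Statist.* **37**, 837–848.

Dunsmuir, W. T. M. and He, J. Y. (2016). Detecting serial dependence in binomial time series II: observation driven models. arXiv:1606.00984.

Dunsmuir, W. T. M. and Scott, D. J. (2015). The glarma package for observation-driven time series regression of counts. *J. Statist. Softw.* **67**(7).

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71**, 291–307.

Lange, R.-J., van Os, B. and van Dijk, D. (2025). Implicit score-driven filters for time-varying parameter models. arXiv:2512.02744.

Lin, Y. and Lucas, A. (2025). Testing for the absence of score-driven parameter dynamics. Tinbergen Institute Discussion Paper 2025-063/III.

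McGoff, K. and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* **48**, 2031–2054.

Sorokin, A. (2011). Non-invertibility criteria in some heteroscedastic models. arXiv:1104.3318.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. *Ann. Statist.* **34**, 2449–2495.

Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. *Scand. J. Statist.* **40**, 846–867.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.
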